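# Exact Gate Sizing Can Need Doubly Exponential Lagrange Multipliers and Is as Hard as Geometric Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies continuous gate sizing under the Elmore delay model when the delay bound must be met exactly. The Lagrangian relaxation algorithm of Chen, Chu, and Wong converges to the optimum and is fast in practice. We prove three worst-case limits. First, there are strictly feasible circuits with $n$ components on which the Lagrangian lower bound stays below 2% of the minimum area unless some multiplier is $2^{2^{\Omega(n)}}$. This order of growth is tight. The circuits have polynomially bounded integer parameters and area weights, and gate sizes between 1 and 100, some fixed at 1. Second, for circuits of this kind it is PosSLP-hard to approximate the minimum area within any constant factor below the trivial factor 100. Third, deciding whether a delay bound can be met is polynomial-time equivalent to deciding the feasibility of an arbitrary geometric program. This holds even without wires and with identical parameters for all gates, provided that fan-in is unrestricted.**

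***Index Terms*—Computational complexity, gate sizing, geometric programming, Lagrangian relaxation, lower bounds.**

## I. Introduction

Choosing gate sizes from a discrete library is NP-hard [12]. Continuous sizing under the Elmore model has long been regarded as the easy case, because Fishburn and Dunlop [11] showed that it is a geometric program. Sapatnekar *et al.* [15] solved this program by general convex programming.

Chen, Chu, and Wong [6] obtained a much faster algorithm from the structure of the circuit. They relax the arrival time constraints, solve the resulting subproblem greedily, and adjust the multipliers by subgradient steps. The algorithm stops when the area is close to the Lagrangian lower bound. With gate sizes between 1 and 100 and a tolerance of 1%, they observed a runtime of about $O(n^{1.7})$.

Chu and Wong [7] later proved linear convergence of the greedy method for the subproblem. Wang *et al.* [17] reexamined the duality argument and gave another method for the dual problem. Daboul *et al.* [8] obtained polynomial runtime bounds for near-optimal solutions with multiplicative updates. If the delay bound may be exceeded by a factor $1+\epsilon$, the ellipsoid method takes time polynomial in the input length and $\log(1/\epsilon)$. We know of no earlier hardness result for the continuous problem with the bound enforced exactly.

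In this paper, we show that enforcing it exactly changes the worst case in three ways.

1. *Lagrangian relaxation can take doubly exponential time.* On some strictly feasible circuits, the Lagrangian bound is essentially the area of the minimum-size circuit until the multipliers are doubly exponential. The true optimum is almost 100 times larger. Every rational sizing that meets the bound has exponentially many digits. These results are unconditional.
2. *The minimum area is hard to estimate by any method.* Any constant approximation factor better than the ratio of the size bounds is PosSLP-hard to achieve. PosSLP asks for the sign of an integer given by an arithmetic program, and it captures polynomial time with unit-cost exact arithmetic [1]. No polynomial algorithm for it is known. Under a conjecture on polynomials, such an algorithm would imply NP $\subseteq$ BPP [5].
3. *The special structure does not help to decide timing feasibility.* Every geometric program reduces to a netlist of gates with identical parameters, together with one integer delay bound.

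The first two results use some gates of fixed size and one gate with a large area weight. The third uses gates of unrestricted fan-in. All three depend on extremely small timing margins, so they do not conflict with the experiments in [6].

Several ingredients come from other areas. Repeated squaring is behind Khachiyan's semidefinite programs with huge solutions (see [14]), and Tarasov and Vyalyi [16] reduced PosSLP to semidefinite feasibility. Carrying each number together with its complement, at a common scale, follows Etessami and Yannakakis [9]. Simulating arithmetic by the curvature of a constraint at a tiny scale appears in [13]. Computing logarithms by the arithmetic-geometric mean is classical [3], [4], and its use in conic approximation goes back to Glineur (see [10]). The difficulty specific to sizing is that we cannot write down constraints freely: every path is constrained, and every gate slows down the gates that drive it.

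Section II gives the notation. Section III shows how gate sizes can do exact arithmetic. Section IV proves the first two results, and Section V proves the third.

## II. Preliminaries

We use the model of [6]. A circuit is an acyclic network of input drivers, gates, and wire segments that ends in output loads. Let $n$ be the number of drivers, gates, and segments. Gate $i$ has a size $x_i\in[L_i,U_i]$, output resistance $\hat r_i/x_i$, and capacitance $\hat c_ix_i+f_i$ at each input pin. The delay of a resistor is its resistance times its downstream capacitance. All data are positive rationals, except that $f_i$ may be zero. Our constructions need no wires.

Let $T(x)$ be the maximum path delay and $S(x)=\sum_i\alpha_ix_i$ the area. A circuit with delay bound $A_0$ is *feasible* if $T(x)\le A_0$ for some sizing, and *strictly feasible* if $T(x)<A_0$ for some sizing. Let $S^*$ be the minimum area subject to $T(x)\le A_0$, and let $S_{\min}=\sum_i\alpha_iL_i$.

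Fix an integer $U\ge4$. The experiments in [6] use $U=100$.

- A *unit gate* has $\hat r_i=\hat c_i=1$, $f_i=0$, and size range $[1,U]$.
- A *fixed gate* has $\hat c_i=1$, $f_i=0$, and size 1. Its resistance is 1 unless stated otherwise.
- A circuit is *simple* if it has no wires, has only unit and fixed gates, and all its data, including $A_0$ and the $\alpha_i$, are integers bounded by a fixed polynomial in $n$.
- A circuit is *uniform* if it has no wires, has only unit gates, and all driver resistances and output loads equal 1.

A feasible simple circuit always has $S_{\min}\le S^*\le US_{\min}$.

In [6], each arrival time constraint receives a multiplier. Let $Q(\lambda)$ be the minimum of the Lagrangian over sizes and arrival times, and let $\mu_0$ be the sum of the multipliers at the outputs. The algorithm keeps $\lambda$ in the cone $\Omega_\lambda$ of nonnegative flows through the circuit. Such a flow has value $\mu_0$, so no entry exceeds $\mu_0$. Substituting any sizing $x$ and its true arrival times into the Lagrangian gives

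$$Q(\lambda)\le S(x)+\mu_0\,(T(x)-A_0)\qquad\text{for all }\lambda\ge0. \tag{1}$$

A *straight-line program* starts from 1 and applies $+,-,\times$ to earlier values. A program of length $l$ computes integers of absolute value at most $2^{2^l}$. PosSLP asks whether the last one is positive. A *succinct* number is a quotient of two integers given by such programs. Succinct numbers are closed under the four arithmetic operations, and denominators can be made positive by squaring.

The following lemma combines quantifier elimination [2, Theorem 14.16] with Cauchy's bound on the roots of a polynomial.

*Lemma 1:* Let a subset of $\mathbb R^k$ be defined by equations and inequalities of degree at most two with $\tau$-bit integer coefficients. Every nonzero boundary point $z$ of its projection onto one coordinate satisfies $\bigl|\log_2|z|\bigr|\le\tau2^{O(k)}$.

## III. Exact Arithmetic by Gate Sizing

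Section III-A describes a class of inequalities that circuits realize exactly. Section III-B uses them to store succinct constants. Section III-C adds unknowns that can take either sign.

### A. Sizing Systems

A *sizing system* has variables $y_i\in[1/2,U/2]$ and an ordered list of constraints of the form

$$\sum_{i\in I}\frac{F_i+\sum_{j\in J_i}y_j}{y_i}+\sum_jb_jy_j\le c. \tag{2}$$

Here $c$ is an integer, the $F_i$ are positive integers, and the $b_j$ are nonnegative even integers with $b_i\ge2$ for $i\in I$. The constraint *owns* the variables in $I$, which may be empty. Every variable is owned by exactly one constraint, and $J_i$ contains only variables owned by earlier constraints. The *size* of the system is its number of terms plus the sum of all $F_i$, $b_j$, and $|c|$.

*Lemma 2:* From a sizing system of size $N$, we can construct the following in polynomial time.

(a) A circuit of unit and fixed gates with $O(N)$ components and integer data of magnitude $O(N^2)$, whose unit gates have sizes $x_i=2y_i$. If all constraints hold strictly, then $T(x)<A_0$. Otherwise, $T(x)-A_0$ is the largest excess of a left side of (2) over its right side.

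(b) A uniform circuit with an integer delay bound that is feasible if and only if the system is.

*Proof:* (a) Create a unit gate $g_i$ for each variable. A *probe* of $g_j$ is a fixed gate that drives one pin of $g_j$. For each constraint, build a path called its *spine* from the following parts, in order:

1. an input driver of resistance 2;
2. $b_j/2$ *early* probes of $g_j$ for each $j\notin I$, and $b_j/2-1$ for each $j\in I$;
3. a fixed gate of resistance $P$, the front pad;
4. for each $i\in I$, one more probe of $g_i$, followed by $g_i$ itself;
5. a fixed gate of resistance $P'$, the back pad, which drives an output load 1.

Besides its successor on the spine, $g_i$ drives the gates $g_j$ with $j\in J_i$ and $2F_i-1$ *stubs*. A stub is a fixed gate that drives an output load 1.

The delay of $g_i$ is $(2F_i+\sum_{j\in J_i}2y_j)/(2y_i)$. An early probe of $g_j$ has delay $2y_j+1$, and a probe in part 4 has delay $2y_i$. So the delay of the spine is the left side of (2) plus $e+P+P'$, where $e$ is 2 plus the number of early probes.

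Let $B=O(N)$ be an integer that exceeds every $|c|$ and, for all sizings, the delay of every spine without its pads. Suppose there are $M$ constraints. Set $A_0=(M+3)B$. For the $k$th constraint, set

$$P=P_k=(M+1-k)B,\qquad P'=A_0-c-e-P_k>0.$$

The delay of its spine minus $A_0$ is then the left side of (2) minus $c$.

It remains to check the other paths. Only the gates $g_j$ have several inputs. We claim, by induction on decreasing $k$, that the latest input of a gate $g_j$ on spine $k$ is the one on that spine. That input arrives after time $P_k$. Early probes finish before $B\le P_k$. Any other input comes from a gate on a spine $k'>k$, which finishes before $P_{k'}+B\le P_k$. This proves the claim. Finally, all stubs finish before $P_1+B+1<A_0$.

(b) Replace each pad by a chain of fixed gates of resistance 1 with the same delay, and delete the drivers. Turn every fixed gate into a unit gate and give it an extra input from its own new driver. This driver also drives a chain of $q=A_0-2$ new unit gates ending in an output load.

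If the formerly fixed gate has size $x$ and the chain has sizes $z_1,\dots,z_q$, then the path through the chain has delay

$$x+z_1+\frac{z_2}{z_1}+\dots+\frac{z_q}{z_{q-1}}+\frac1{z_q}\ \ge\ x+A_0-1$$

by the inequality of arithmetic and geometric means. Hence it meets the bound if and only if $x$ and all $z_j$ equal 1. In that case each new driver has delay 2. The first gate of a spine receives its signal at time 2 as before, and no other old input arrives earlier than that. So all arrival times are those of part (a). □

### B. Storing Constants

A *block* is a set $G$ of at most four new variables with one rule $y_i\leftarrow N_i/d_i$ for each $i\in G$. Here $N_i$ is a numerator as in (2), and $d_i$ is an integer minus a combination of variables with nonnegative even coefficients. Both involve only earlier blocks.

Evaluating the rules in order gives *targets* $y_i^*=N_i^*/d_i^*$. We require $d_i^*>8$, $y_i^*\in[1/2,3/2]$, and $\sum_{i\in G}y_i^*=|G|$. The rule for $y_i$ stands for the constraint

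$$\frac{N_i}{y_i}+2\Bigl(\sum_{j\in G}y_j-|G|\Bigr)\le d_i, \tag{3}$$

which has the form (2). The term $2y_i$ is the load that a gate puts on its driver. The other members of the block cancel it at the targets.

*Lemma 3:* The targets satisfy (3), and every solution of (3) has $y\ge y^*$. Arbitrarily close to $y^*$ there are points that satisfy all constraints (3) strictly.

*Proof:* The first claim is immediate. For the second, use induction on the blocks and let $\Delta=\sum_{j\in G}y_j-|G|$. Since $N_i\ge N_i^*$ and $d_i\le d_i^*$, (3) gives

$$y_i\ge\frac{y_i^*}{1-2\Delta/d_i^*}\ge y_i^*\Bigl(1+\frac{2\Delta}{d_i^*}\Bigr).$$

Summing over $G$ yields $\Delta\ge\theta\Delta$, where $\theta=\sum_{i\in G}2y_i^*/d_i^*<1$. So $\Delta\ge0$ and $y_i\ge y_i^*$.

Multiplying the targets of one block by $1+\eta$ changes the left side of (3) by $-d_i^*\eta/(1+\eta)+2|G|\eta$. This is negative for small $\eta>0$. Do this for the blocks in reverse order, each time with $\eta$ small enough to keep the later constraints strict. □

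A number $v$ is *stored* if two variables, written $[v]$ and $[-v]$, have targets $1+v$ and $1-v$.

*Lemma 4:* Given a straight-line program of length $l\ge1$ and an integer $m$, we can construct $O(l(l+m))$ blocks of bounded size that store $\delta^p\beta$ for every value $\beta$ of the program and every integer $1\le p\le13$. Here $\delta=2^{-E}$ for a known integer $E$ with $2^m\le E\le2^{m+O(l)}$.

*Proof:* The block with rules $17/16$ and $15/16$ stores $1/16$. All stored numbers will have absolute value at most $1/16$. If $v$ and $w$ are stored, the blocks

$$\Bigl[\pm\frac v{16}\Bigr]\leftarrow\frac{15+[\pm v]}{16},\qquad \Bigl[\pm\frac{v+w}{16}\Bigr]\leftarrow\frac{14+[\pm v]+[\pm w]}{16}$$

store $v/16$ and $(v+w)/16$. If one variable would occur twice in a numerator, we first duplicate its block.

To multiply, we add for each sign $\tau$ the block

$$z_\tau\leftarrow\frac{15+[\tau w]}{24-8[-\tau w/16]},\qquad z'_\tau\leftarrow\frac{16}{24-8[-\tau w/16]}.$$

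At the targets the denominator is $16+\tau w/2$, so $z_\tau+z'_\tau=2$. Next we add one block of four variables, indexed by signs $\sigma$ and $\tau$:

$$p_{\sigma\tau}\leftarrow\frac{15+[\sigma v]}{32-16z_\tau}.$$

Their targets are $(1+\sigma v/16)(1+\tau w/32)$, which sum to 4. The block with rules $(14+p_{++}+p_{--})/16$ and $(14+p_{+-}+p_{-+})/16$ then stores $2^{-12}vw$. All denominators above exceed 15 at the targets.

Extend the program so that it also computes each $2^{12(p-1)}\beta$. We process it step by step, keeping all values so far stored with a common factor $\theta$, initially $1/16$. In particular, $\theta$ itself is stored.

An addition or subtraction changes the factor to $\theta/16$, and we divide the older stored numbers by 16. A multiplication changes it to $2^{-12}\theta^2$, and we apply the product blocks to $\theta$ and each older stored number. After $m$ further multiplications $1\times1$, the factor is the required $\delta$. Finally, we apply the product blocks $p-1$ times to $\delta\,2^{12(p-1)}\beta$, with $\delta$ as the other operand. This stores $\delta^p\beta$. □

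### C. Signals and Rows

A *signal* $(u,h)$ is a pair of variables $y=1+h+u$ and $\bar y=1+h-u$ owned by the constraint

$$4/y+4/\bar y+2y+2\bar y\le12. \tag{4}$$

*Lemma 5:* Constraint (4) implies $0\le h\le1$ and

$$u^2\le\frac h{2-h}\le h,\qquad h\ge2u^2-2u^4.$$

Conversely, it holds if $|u|\le1/4$ and $h=2u^2$, and it holds strictly if in addition $u\ne0$.

*Proof:* For positive $y$ and $\bar y$, (4) is equivalent to $h<2$ together with $u^2\le h(1-h^2)/(2-h)$. As $h>-1$, this forces $0\le h\le1$. It follows that $u^2\le h/(2-h)$, that is, $h\ge2u^2/(1+u^2)$. For $h=2u^2>0$, the condition reduces to $h\le1/2$. □

A *row* is an inequality

$$\sum_j(h_j+\sigma_ju_j)\le v_1+\dots+v_r,\qquad\sigma_j\in\{-1,0,1\},$$

in which the $v_i$ are stored numbers. Signals and stored numbers may be repeated.

To impose a row, we write $h+u=y-1$, $h-u=\bar y-1$, and $h=(y+\bar y)/2-1$. We replace each $v_i$ by $1-[-v_i]$ and multiply by 4. The result has the form (2) with $I$ empty. By Lemma 3 it implies the row, and it is equivalent to the row when the blocks are at their targets.

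## IV. Minimizing Total Area Subject to an Exact Delay Bound

Section IV-A builds a circuit whose area is controlled by the sign of a succinct integer. Section IV-B applies it to Lagrangian relaxation, and Section IV-C to arbitrary algorithms. We fix $0<\epsilon\le1/2$. Hidden constants may depend on $U$ and $\epsilon$.

### A. The Circuit

*Lemma 6:* There is a constant $m_0$ with the following property. Given a program of length $l$ for an integer $\beta$, and given $m\ge l+m_0$, we can construct in time polynomial in $m$ a strictly feasible simple circuit such that, for some $\delta\le2^{-2^m}$:

(a) Some sizing has $S(x)\le(1+\epsilon/2)S_{\min}$ and $T(x)\le A_0+\delta$. If $\beta>0$, this sizing has $T(x)\le A_0$.

(b) If $\beta\le0$, then $S^*\ge(U-\epsilon)S_{\min}$. Moreover, in every sizing that meets the bound, two gate sizes differ by a positive amount of at most $\sqrt\delta$.

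For a fixed program, $n=\Theta(m)$.

*Proof:* Let $C$ be a constant with $32U^22^{-C/2}\le\epsilon/2$. Use Lemma 4 to store $a=\delta(1-2\beta)$, $a^2$, and $a^4$, where $\delta=2^{-E}$. Note that $a<0$ if and only if $\beta>0$. If $m_0$ is large enough, then $\delta\le|a|\le\delta^{3/4}/2$ and $E\ge2C$.

Choose $k\ge0$ with $C\le E/2^{k+1}<2C$, and put

$$s=\delta^{1/2^{k+1}},\qquad K=16U^2\,2^{\lceil E/2^{k+1}\rceil}.$$

Then $s\le2^{-C}$, $16U^2\le Ks\le32U^2$, and $K=O(1)$.

Take signals $(w,g)$ and $(u_0,h_0),\dots,(u_k,h_k)$ with the rows

$$g\le2a^2+a^4, \tag{5}$$

$$h_k+(g-w)\le-a+3a^2, \tag{6}$$

$$h_j+(h_{j+1}-u_{j+1})\le0\qquad(0\le j<k). \tag{7}$$

Add a last variable $y$ with the constraint $U^2/y+2y+K\bar y_0\le3U+K$, where $\bar y_0=1+h_0-u_0$. In terms of its gate size $X=2y$, this says

$$\frac{(U-X)(2U-X)}{X}\le K(u_0-h_0). \tag{8}$$

Apply Lemma 2(a). Give the last gate area weight $W=\lceil2Un/\epsilon\rceil$ and all other gates weight 1. Every constraint has bounded size, so the circuit is simple. For a fixed program there are $\Theta(m)$ constraints.

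For $0<\sigma<1$, consider the assignment

$$w=|a|,\qquad g=2a^2,\qquad u_j=\sigma^{2^j}/4,\qquad h_j=2u_j^2.$$

It satisfies (4) and (5) strictly. It also satisfies (7) strictly, because $h_j=u_{j+1}/2$ and $h_{j+1}<u_{j+1}/2$. Row (6) becomes $h_k\le|a|-a+a^2$, and we have $u_0-h_0\ge\sigma/8$. For small $\sigma$ and $X=U$, both (6) and (8) are strict. By Lemma 3, the circuit is strictly feasible.

(a) Take $\sigma=s$ and $X=1$, with the blocks at their targets. Constraint (8) holds because its left side is below $2U^2\le Ks/8$. Since $h_k=\delta/8$, row (6) holds if $a<0$. Otherwise it fails by at most $\delta/8$, so the delay exceeds $A_0$ by at most $\delta/2$. The area is at most $W+Un\le(1+\epsilon/2)S_{\min}$.

(b) Let $a>0$ and take any sizing that meets the bound. By (5) and Lemma 5,

$$w^2\le\frac{2a^2+a^4}{2-3a^2}\le(a+a^2)^2.$$

So (6) gives $h_k\le4a^2\le\delta^{3/2}$. By (7) and Lemma 5, $h_j\le u_{j+1}\le\sqrt{h_{j+1}}$. Hence

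$$u_0\le\sqrt{h_0}\le h_k^{1/2^{k+1}}\le s^{3/2}.$$

The left side of (8) is at least $U-X$, so $U-X\le32U^2\sqrt s\le\epsilon/2$. The area is therefore at least

$$(U-\epsilon/2)W\ge(U-\epsilon)(W+n)\ge(U-\epsilon)S_{\min}.$$

Finally, (6) gives $w\ge a-3a^2>0$. The sizes of the two gates of the signal $(w,g)$ differ by $4w\le8a\le\sqrt\delta$. □

### B. Lower Bound for Lagrangian Relaxation

*Theorem 1:* There is an infinite family of strictly feasible simple circuits with $S^*\ge(U-\epsilon)S_{\min}$ such that:

1. every $\lambda\ge0$ with $Q(\lambda)\ge(1+\epsilon)S_{\min}$ has $\mu_0\ge2^{2^{\Omega(n)}}$;
2. every rational sizing that meets the delay bound has $2^{\Omega(n)}$ digits.

Conversely, consider any strictly feasible circuit, with or without wires, whose data have $\tau$ bits each. Every $\lambda\in\Omega_\lambda$ with $Q(\lambda)\ge0$, and so every optimal one, has entries at most $2^{\tau2^{O(n)}}$.

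*Proof:* Apply Lemma 6 with $\beta=0$. By part (a) and (1),

$$Q(\lambda)\le(1+\epsilon/2)S_{\min}+\mu_0\delta.$$

Since $\epsilon S_{\min}/2\ge1$, the hypothesis of statement 1 gives $\mu_0\ge1/\delta\ge2^{2^m}$. Statement 2 follows from part (b), because distinct fractions with denominators $q$ and $q'$ differ by at least $1/(qq')$.

For the converse, let $x$ minimize $T$ and let $\eta=A_0-T(x)>0$. The arrival time constraints are quadratic in the $O(n)$ sizes, reciprocal sizes, and arrival times. Lemma 1, applied to the set of achievable margins, gives $\eta\ge2^{-\tau2^{O(n)}}$. By (1), $\mu_0\le S(x)/\eta$. □

*Corollary 1:* On these circuits, suppose that algorithm SOLVE_LDP of [6] uses initial multipliers and step sizes of at most $2^{\mathrm{poly}(n)}$. Then it needs $2^{2^{\Omega(n)}}$ iterations to reach $Q(\lambda)\ge S^*/2$. From such a start, any update rule that increases $1+\|\lambda\|$ by a factor of at most $2^{\mathrm{poly}(n)}$ per iteration needs $2^{\Omega(n)}$ iterations.

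*Proof:* We have $S^*/2\ge(1+\epsilon)S_{\min}$, so Theorem 1 applies. The subgradients have polynomially bounded norm, and projection onto the cone $\Omega_\lambda$ does not increase the Euclidean norm. So an iteration of SOLVE_LDP adds at most $2^{\mathrm{poly}(n)}$ to $\|\lambda\|$. Both bounds follow. □

Until then, a stopping test with a 1% gap can be passed only by a sizing that violates the delay bound.

### C. Hardness of Approximation

Parts (a) and (b) of Lemma 6 separate the cases $\beta>0$ and $\beta\le0$. This proves the following theorem.

*Theorem 2:* For strictly feasible simple circuits, it is PosSLP-hard to distinguish $S^*\le(1+\epsilon)S_{\min}$ from $S^*\ge(U-\epsilon)S_{\min}$.

Thus, for any constant $\rho<U$, computing a number between $S^*$ and $\rho S^*$ is PosSLP-hard. For $\rho=U$, the number $US_{\min}$ always works.

## V. Extension to General Geometric Programs

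A *geometric program* is a list of inequalities $\sum_\nu c_\nu\prod_jx_j^{e_{\nu j}}\le1$ in positive variables. The $c_\nu$ are positive rationals and the exponents are integers, all written in binary. A *quadratic system* is a list of inequalities in real variables $\xi_j$. Each is either *linear* with succinct coefficients, or *parabolic*, meaning $\xi_i^2\le\xi_j$.

Section V-A turns quadratic systems into uniform circuits. Section V-B approximates the exponential function by a quadratic system, and Section V-C combines the two.

The *box of radius $R$* is given by $1/R\le x_j\le R$ for a geometric program and by $|\xi_j|\le R$ for a quadratic system.

*Lemma 7:* For a system of either kind, there are $R=2^{2^p}$ and $\gamma=2^{-2^{p'}}$, with $p$ and $p'$ fixed polynomials in its length, such that the following holds. If the system is feasible, it has a solution in the box of radius $R$. If not, every point in the box of radius $2R$ violates some inequality by more than $\gamma$.

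*Proof:* Succinct numbers, monomials, and $R$ can be described by polynomially many auxiliary variables and quadratic equations. Apply Lemma 1 first to the set of radii whose boxes contain a solution. This gives $R$. Then apply it to the set of tolerances within which some point of the box of radius $2R$ satisfies all inequalities. For an infeasible system, this set has a positive minimum by compactness. □

### A. From Quadratic Systems to Circuits

Rows have succinct numbers only on their right sides. We obtain a product $au$ from the square $(u+a)^2$, choosing the scales so that the unwanted terms are small.

*Lemma 8:* From a quadratic system we can construct in polynomial time a uniform circuit that is feasible if and only if the system is.

*Proof:* Clear denominators. By copying variables, ensure that no variable on the right side of a parabolic inequality is also on the left side of one. Let $e_j=6$ if $\xi_j$ is on such a left side, and $e_j=7$ otherwise.

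Take $R$ and $\gamma$ from Lemma 7. Let $K$ be a succinct integer that bounds $R$, $1/\gamma$, the number of variables, and the absolute values of all coefficients. In this proof, $O(\delta^p)$ denotes a quantity bounded by $K^c\delta^p$ for an absolute constant $c$. By Lemma 4, we may take $\delta$ below any fixed power of $1/K$.

For each $\xi_j$, take a signal $(u_j,h_j)$ with the two rows

$$h_j\pm u_j\le2R\delta^{e_j}. \tag{9}$$

Write each inequality as $\chi\xi_i^2+\sum_j\beta_j\xi_j\le\beta_0$, with $\chi=0$ if it is linear and $\chi=1$ if it is parabolic. Put $r=11+\chi$. For each linear term that occurs in it, let $a_j=\delta^{r-e_j}\beta_j$ and take a new signal $(w_j,g_j)$. Impose the rows

$$g_j+h_j\pm(w_j-u_j)\le\pm a_j+4a_j^2+6R^2\delta^{12}, \tag{10}$$

$$2\chi h_i+\sum_jg_j\le2\sum_ja_j^2+4\beta_0\delta^r+2K^3\delta^{r+1}. \tag{11}$$

Lemma 4 stores every term on the right. The sizing system has polynomial size, and we apply Lemma 2(b) to it.

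Suppose that $\xi$ is a solution in the box of radius $R$. Put $u_j=\delta^{e_j}\xi_j$, $w_j=u_j+a_j$, $h_j=2u_j^2$, and $g_j=2w_j^2$. Then (4) and (9) hold. Row (10) holds because $g_j+h_j\le4a_j^2+6u_j^2$. The left side of (11) equals

$$2\sum_ja_j^2+4\delta^r\Bigl(\chi\xi_i^2+\sum_j\beta_j\xi_j\Bigr)+2\sum_ju_j^2.$$

Each $u_j^2$ in the last sum is at most $R^2\delta^{r+1}$, so (11) holds.

Conversely, take a solution of the sizing system and put $\xi_j=u_j/\delta^{e_j}$. By (9), $|\xi_j|\le2R$. By (10), $|w_j-u_j-a_j|\le4a_j^2+6R^2\delta^{12}$. There are two cases.

*Case 1—linear:* Here $a_j=O(\delta^4)$, $u_j=O(\delta^6)$, and $w_j=a_j+u_j+O(\delta^8)$.

*Case 2—parabolic:* Here $a_j=-\delta^5$, $u_j=O(\delta^7)$, and $w_j=a_j+u_j+O(\delta^{10})$.

In both cases, Lemma 5 gives

$$g_j\ge2w_j^2-2w_j^4=2a_j^2+4\delta^r\beta_j\xi_j+O(\delta^{r+1}).$$

In Case 2 it also gives $2h_i\ge4\delta^{12}\xi_i^2-O(\delta^{24})$. Substituting into (11) and dividing by $4\delta^r$ shows that $\xi$ violates the inequality by at most $O(\delta)\le\gamma$. By Lemma 7, the quadratic system is feasible. □

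### B. The Exponential Function

In this subsection $k$ is a large integer. A quantity is *moderate* if its absolute value is at most $2^{\mathrm{poly}(k)}$, and *negligible* if it is at most $2^{\mathrm{poly}(k)-2^k}$.

A *chart* is a system of equations

$$X=t\mathbf a+\Phi(X),\qquad X=(X_0,X_1,\dots),\quad X_0=t,$$

in polynomially many variables, where each $\Phi_i$ is a quadratic form, $a_0=1$, and $\Phi_0=0$. All coefficients must be succinct and moderate.

For sufficiently small $\rho=2^{-\mathrm{poly}(k)}$, the map $\Phi$ is $\frac12$-Lipschitz in the maximum norm on the cube $\|X\|_\infty\le\rho$. So for $|t|\le\rho/(2\|\mathbf a\|_\infty)$, the chart has a unique solution $X(t)$ in the cube, and $\|X(t)\|_\infty\le2\|\mathbf a\|_\infty|t|$. Every $X$ in the cube with $X_0=t$ satisfies

$$\|X-X(t)\|_\infty\le2\,\|X-t\mathbf a-\Phi(X)\|_\infty. \tag{12}$$

*Lemma 9:* In time polynomial in $k$, we can construct a quadratic system in $t$, $y$, and auxiliary variables, and a number $r=2^{-\mathrm{poly}(k)}$, with the following property. For $|t|\le r$, the least feasible $y$ exists and differs from $2^t$ by a negligible amount.

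*Proof:* We describe $2^t$ by a chart, express it on the chart through a positive definite form, and then replace the equations by a penalty.

*Step 1: A chart for $2^t$.* Let $M=2^k$ and $s\in[1/2,2]$. Define

$$G_0=1,\qquad H_0=4s\,2^{-M},\qquad G_{j+1}=\frac{G_j+H_j}2,\qquad H_{j+1}=\sqrt{G_jH_j}.$$

The common limit $G_\infty$ lies between $H_j$ and $G_j$. It satisfies the classical estimate [3]

$$\frac{\pi}{2G_\infty}=\ln\frac4{H_0}+O\Bigl(H_0^2\ln\frac1{H_0}\Bigr).$$

The ratios $\kappa_j=H_j/G_j$ obey $\kappa_{j+1}=2\sqrt{\kappa_j}/(1+\kappa_j)$. Thus $\kappa_{j+1}\ge\sqrt{\kappa_j}$ and $1-\kappa_{j+1}\le(1-\kappa_j)^2$. Hence $\kappa_k\ge1/2$, and $1-\kappa_J\le2^{-M}$ for $J=2k$. It follows that

$$t=M\bigl(1-G_J(1)/G_J(s)\bigr)$$

differs from $\log_2s$ by a negligible amount.

The relative changes $p_j=G_j(s)/G_j(1)-1$ and $q_j=H_j(s)/H_j(1)-1$ satisfy $p_0=0$, $q_0=s-1$, and

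$$p_{j+1}=(1-\omega_j)p_j+\omega_jq_j,\qquad(1+q_{j+1})^2=(1+p_j)(1+q_j),\qquad t(1+p_J)=Mp_J. \tag{13}$$

Here $\omega_j=\kappa_j/(1+\kappa_j)$, evaluated at $s=1$.

We replace each $\omega_j$ by a succinct number in $(0,1)$ with negligible error. To do so, compute each square root in the recurrence for $\kappa_j$ by $O(k)$ Newton steps. Start from a power of two within a constant factor of the root, found by floating-point arithmetic with polynomially many bits. The recurrence does not amplify relative errors. The quantities $1+p_j$ and $1+q_j$ stay in $[1/2,2]$, where each step of (13) has a bounded Lipschitz constant. So $t-\log_2s$ remains negligible.

The linear part of the second equation in (13) is $q_{j+1}=(p_j+q_j)/2$. Forward substitution writes every $p_j$ and $q_j$ as a multiple of $q_0$ plus a quadratic form, with moderate coefficients. For $p_J$, the multiple is at least $\omega_{J-1}2^{1-J}\ge2^{-J-1}$. Solving the last equation for $q_0$ therefore turns (13) into a chart with $X_1=q_0$.

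The solution $X(t)$ is the run of (13) at $s=1+X_1(t)$. So, with $F=\Phi_1$,

$$2^t=1+a_1t+F(X(t))+\text{negligible}. \tag{14}$$

Also, $|F(X(t))-F(\mathbf a)t^2|$ is at most a moderate multiple of $|t|^3$. Adding (14) at $\pm t$ for a sufficiently small $t=2^{-\mathrm{poly}(k)}$ gives $F(\mathbf a)=(\ln2)^2/2+o(1)\ge1/5$.

*Step 2: Reduction to cubes.* Let $c=F(\mathbf a)/\|\mathbf a\|_2^2$, and let $\Gamma$ be the symmetric bilinear form of $F-c\|\cdot\|_2^2$. Since $\Gamma(\mathbf a,\mathbf a)=0$, at $X=X(t)$ we have

$$F(X)-c\|X\|_2^2=\Gamma(X-t\mathbf a,X+t\mathbf a)=\Gamma(\Phi(X),X+X_0\mathbf a).$$

The right side is a cubic form with moderate coefficients. The identity

$$24xyz=\sum_{\sigma,\tau=\pm1}\sigma\tau\,(x+\sigma y+\tau z)^3$$

writes it as $\sum_\ell b_\ell\,\ell(X)^3$. The sum runs over a list of polynomially many forms $\ell=\pm X_i\pm X_j\pm X_l$. We may assume that all $b_\ell$ are moderate and at least 1, since $b\ell^3=(b+B)\ell^3+B(-\ell)^3$ for any $B$. Let $N$ be the length of the list.

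*Step 3: Replacing cubes by squares.* For a number $u$, put $Y_j=8^{-j}u^{2^j}$ for $0\le j\le k+1$, and $Z_j=8^{-j}u^{3\cdot2^j}/32$ for $0\le j<k$. Then $Y_{j+1}^2=Y_jZ_j/2$ and $Z_j^2=Y_{j+1}Y_{j+2}/2$. So the quadratic form

$$\Psi=\sum_jY_j^2+\sum_jZ_j^2+\tfrac12Y_0Y_1-\tfrac12\sum_{j<k}(Y_jZ_j+Y_{j+1}Y_{j+2})$$

takes the value $u^2+u^3/16+Y_{k+1}^2$. The last term is negligible for $|u|\le1/2$. Each variable occurs in at most three cross terms, so $\Psi\ge\frac14(\|Y\|_2^2+\|Z\|_2^2)$ for all $Y$ and $Z$.

Let $\theta=c/(18N)$ and $\Lambda_\ell=16b_\ell/\theta$. For each $\ell$, add a copy of these variables for $u=\Lambda_\ell\,\ell(X)$, with the equations

$$Y_0=\Lambda_\ell\,\ell(t\mathbf a+\Phi(X)),\qquad Y_{j+1}=8^{j-1}Y_j^2,\qquad Z_j=8^jY_jY_{j+1}/4.$$

This gives a larger chart $V=t\mathbf a'+\Phi'(V)$. Define

$$P(V)=c\|X\|_2^2+\theta\sum_\ell\bigl(\Lambda_\ell^{-2}\Psi_\ell-\ell(X)^2\bigr).$$

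Then $P(V(t))-F(X(t))$ is negligible. Since $\ell(X)^2\le9\|X\|_2^2$, the form $P$ is positive definite, and its least eigenvalue is at least $2^{-\mathrm{poly}(k)}$.

*Step 4: The penalty.* Choose $\eta=2^{-\mathrm{poly}(k)}$ so that all forms $P\pm\eta\Phi'_i$ are positive definite. Then choose $\rho=2^{-\mathrm{poly}(k)}$ so that, on the cube of radius $\rho$, (12) holds for the larger chart and $P$ is $(\eta/2)$-Lipschitz. Let $r=\rho/(2\|\mathbf a'\|_\infty)$, or a smaller power of two. Impose $V_0=t$, $\|V\|_\infty\le\rho$, and

$$y\ge1+a_1t+P(V)\pm\eta\bigl(V_i-a'_it-\Phi'_i(V)\bigr)\qquad\text{for all }i. \tag{15}$$

By (12), these constraints imply $y\ge1+a_1t+P(V(t))$. Equality is attained at $V=V(t)$. By (14), this value differs negligibly from $2^t$.

Finally, each quadratic part in (15) is positive definite. Gaussian elimination without pivoting writes it as a positive combination of squares of linear forms, with succinct coefficients. New variables for these forms and for upper bounds on their squares turn (15) into a quadratic system. □

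### C. The Equivalence

*Theorem 3:* The following problems are equivalent under polynomial-time many-one reductions:

1. deciding whether a geometric program is feasible;
2. deciding whether the gates and wires of a circuit can be sized to meet a delay bound;
3. the same problem for uniform circuits with an integer delay bound.

*Proof:* Problem 3 is a case of problem 2. The arrival time formulation in [6] reduces problem 2 to problem 1. By Lemma 8, it remains to reduce a geometric program to a quadratic system.

Take $R=2^{2^p}$ and $\gamma=2^{-2^{p'}}$ from Lemma 7. Use variables $z_j=\log_2x_j$ with the constraints $|z_j|\le2^p$. Each monomial is $2^{e_\nu\cdot z}$, where $|e_\nu\cdot z|\le2^{p''}$ for a polynomially bounded $p''$.

Apply Lemma 9 with $k$ equal to $p'+p''$ plus a large constant, and let $m=p''+\lceil\log_2(1/r)\rceil$. For each monomial, take a copy of that system with $t=2^{-m}e_\nu\cdot z$ and $y=y_{\nu,0}$. Add the inequalities $y_{\nu,i}^2\le y_{\nu,i+1}$ for $0\le i<m$.

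The least feasible $y_{\nu,m}$ equals $2^{e_\nu\cdot z}$ up to a relative error of $2^{m+\mathrm{poly}(k)-2^k}\le\gamma/4$. Replace each inequality of the geometric program by

$$\sum_\nu c_\nu y_{\nu,m}\le1+\gamma/2.$$

A solution of the geometric program in the box of radius $R$ extends to a solution of this system. Conversely, a solution of this system gives a point in that box where every left side of the geometric program is at most $(1+\gamma/2)/(1-\gamma/4)\le1+\gamma$. By Lemma 7, the geometric program is then feasible. □

## VI. Conclusion

We have shown that, under an exact delay bound, the convergence guarantee of [6] cannot be strengthened to a polynomial worst-case runtime. The multipliers needed for a useful lower bound can be doubly exponential, and this order is tight for strictly feasible circuits. Unless PosSLP is in P, no polynomial algorithm approximates the minimum area within a constant factor below the ratio of the size bounds. For deciding timing feasibility, uniform circuits are already as hard as all geometric programs.

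Our circuits are deep and have many reconvergent paths. We leave open whether the same limits hold for circuits of bounded depth or for a single routing tree.
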